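# A Short Proof of the Learnability of Predictive Surrogates for Noisy Quantum Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao et al. showed that a truncated trigonometric kernel, trained on classical shadows, predicts the mean values of a parametrized circuit under Pauli noise. We give a short, self-contained proof of this theorem. The effect of the noise follows from a two-case induction over the gates, with no expansion into Pauli paths and no comparison with a noiseless circuit. The sampling error is handled in one step, because the kernel has the same norm at every input. The argument also improves the sample complexity: the locality factor drops from $9^K$ to $4^K$, and the logarithm of the number of frequencies disappears. Three conventions behind the original statement are made explicit, and each is shown to be necessary.

## I. INTRODUCTION

A predictive surrogate is a classical model that is trained on measurements from a quantum processor and then answers queries in its place. For circuits made of Clifford gates and tunable rotations, Du, Hsieh and Tao [2] built such a model from classical shadows [4]. Liao et al. [1] extended its guarantee to Pauli noise and tested it on superconducting hardware. Their main theorem, Theorem 1 of Ref. [1], says that the model is efficient when the target has a small average gradient or the noise is strong.

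The existing proof combines two separate analyses. The noise is treated by the simulation bound of Fontana et al. [3], which expands the circuit in Pauli transfer matrices and bounds the damping of each path relative to the noiseless circuit. The sampling error is treated by the analysis of Ref. [2], which controls the trigonometric coefficients one at a time. The conclusion, however, concerns only one $L^2$ distance. This suggests a question:

*Can the theorem be proved without tracking individual paths or estimating individual coefficients?*

We show that it can, using two observations. First, removing the last noisy gate reduces the tail of a Pauli mean value to tails of Pauli mean values of a shorter circuit, so the tail bound follows by induction. Second, $\cos^2+\sin^2=1$ forces the kernel to have constant norm, so the whole surrogate is an average of independent bounded vectors. No lemma of Refs. [1–3] is used. The two standard tools that we need are proved as well.

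## II. MAIN RESULTS

### A. Problem setup

Let $\rho_0$ be any $N$-qubit state. For $x\in[-\pi,\pi]^d$, set

$$
\tilde\rho_0=\rho_0,\qquad
\tilde\rho_l=\mathcal N\circ\mathcal R_Z(x_l)\circ\mathcal M_l\circ\mathcal V_l\,(\tilde\rho_{l-1}),\qquad
\tilde\rho(x)=\tilde\rho_d. \tag{1}
$$

Here $\mathcal V_l$ is a Clifford unitary channel, $\mathcal M_l$ is an arbitrary Pauli channel, and $\mathcal R_Z(x_l)$ conjugates one qubit by $e^{-ix_lZ/2}$. The channel $\mathcal N$ applies $I,X,Y,Z$ to that qubit with probabilities $p_I,p_X,p_Y,p_Z$, where $p_Z\le p_I$. We write

$$\gamma=2(p+p_Z),\qquad p=\min\{p_X,p_Y\}.$$

The observable is $O=\sum_jO_j$, where each $O_j$ is Hermitian and acts on at most $K$ qubits, $K\ge1$, and $\sum_j\|O_j\|_\infty\le B$. The target is $f(x)=\operatorname{Tr}(\tilde\rho(x)O)$. Inputs are uniform on $[-\pi,\pi]^d$, and $\|u\|^2=\mathbb E_x\,u(x)^2$. The prediction error of a model $h$ is $\mathsf R(h)=\|h-f\|^2$. Logarithms are natural.

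### B. Predictive surrogate $h_{\mathsf{cs}}$

For $\omega\in\{0,\pm1\}^d$, let the weight $|\omega|$ be its number of nonzero entries, and put

$$
\phi_\omega(x)=\prod_{l:\,\omega_l=1}\sqrt2\cos x_l\prod_{l:\,\omega_l=-1}\sqrt2\sin x_l .
$$

With $\mathfrak C(\Lambda)=\{\omega:|\omega|\le\Lambda\}$, the kernel of Refs. [1, 2] is

$$\kappa_\Lambda(x,x')=\sum_{\omega\in\mathfrak C(\Lambda)}\phi_\omega(x)\phi_\omega(x').$$

The learner draws independent uniform inputs $x^{(1)},\dots,x^{(n)}$. At each one it records a Pauli classical shadow $\hat\rho^{(i)}$ of $\tilde\rho(x^{(i)})$, averaged over $T$ snapshots. It outputs

$$
\hat\sigma_n(x)=\frac1n\sum_{i=1}^n\kappa_\Lambda(x,x^{(i)})\,\hat\rho^{(i)},\qquad
h_{\mathsf{cs}}(x)=\operatorname{Tr}(\hat\sigma_n(x)O). \tag{2}
$$

**Theorem 1 (Informal).** *Let the $O_j$ be multiples of Pauli strings, and let $\mathbb E_x\|\nabla f(x)\|_2^2\le C$. If*

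$$
\Lambda=\min\Big\{\frac{4C}{\epsilon},\ \frac1\gamma\log\frac{2B}{\sqrt\epsilon}\Big\},\qquad
n\ge|\mathfrak C(\Lambda)|\,\frac{9\cdot4^KB^2}{2\epsilon}\log\frac2\delta, \tag{3}
$$

*then $\mathsf R(h_{\mathsf{cs}})\le\epsilon$ with probability at least $1-\delta$. One snapshot per input suffices.*

SM B contains the formal statement and its proof. The sample size in Ref. [1] is

$$|\mathfrak C(\Lambda)|\,\frac{2\cdot9^KB^2}{\epsilon}\log\frac{2|\mathfrak C(\Lambda)|}{\delta}.$$

Since $\frac92\,4^K\le2\cdot9^K$ for $K\ge1$, our bound implies theirs, including its constant.

**Remark.** We follow three conventions on which the argument of Ref. [1] relies.

1. The kernel is truncated at the minimum in Eq. (3), as in the proof in Ref. [1]. The statement there prints $\Lambda=4C/\epsilon$ while computing $n$ from the minimum. We also keep the factor $B$ inside the logarithm, as that proof and the informal statement do.
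2. The condition $p_Z\le p_I$ is implicit in Ref. [1], which treats $1-\gamma$ as a bound on the moduli of the $X$ and $Y$ eigenvalues of $\mathcal N$.
3. In the noise threshold, $B$ bounds the sum of the norms of Pauli terms. This matches the definition of locality in Ref. [1], and the bound it imports from Ref. [3] is for a single Pauli string. Our formal statement also allows arbitrary local terms.

SM C shows that the theorem becomes false if any one of these conventions is dropped.

## III. DISCUSSION AND OUTLOOK

The proof uses one property of the noisy circuit: whenever an angle enters a Pauli mean value, it brings a factor of modulus at most $1-\gamma$. The statistical part uses only the mean, range and second moment of a snapshot, so it adapts directly to other unbiased measurement schemes.

Ref. [1] also studies a regression surrogate $h_{\mathsf{qs}}$ for correlated angles. That is a separate result, which we do not treat. Our induction uses the independence of the angles, and it would be interesting to know how much correlation it can tolerate.

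---

## SM A. Preliminary

### 1. Trigonometric expansion, classical shadows and concentration

**Trigonometric expansion.** The $\phi_\omega$ are orthonormal. Let $\mathcal H_\Lambda$ be the span of those with $|\omega|\le\Lambda$, so that $\mathcal H_\Lambda=\{0\}$ for $\Lambda<0$. Write $u_{\le\Lambda}$ for the orthogonal projection of $u$ onto $\mathcal H_\Lambda$. Put $u_{>\Lambda}=u-u_{\le\Lambda}$ and $D=|\mathfrak C(\Lambda)|$. By the definition of the kernel,

$$\mathbb E_{x}\big[u(x)\,\kappa_\Lambda(\cdot,x)\big]=u_{\le\Lambda}. \tag{A1}$$

Grouping the frequencies by their support $S$ gives, for every $x$,

$$
\|\kappa_\Lambda(\cdot,x)\|^2=\sum_{|S|\le\Lambda}\ \prod_{l\in S}\big(2\cos^2x_l+2\sin^2x_l\big)=\sum_{|S|\le\Lambda}2^{|S|}=D. \tag{A2}
$$

**Classical shadows.** A snapshot of $\rho$ is $\hat\rho=\bigotimes_{m=1}^N(3|s_m\rangle\langle s_m|-I)$. Here $|s_m\rangle$ is the outcome of measuring qubit $m$ in an independent, uniformly random Pauli basis.

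**Fact 1** (Huang, Kueng and Preskill [4]). *If $\hat\rho$ is an average of snapshots of $\rho$ and $g=\operatorname{Tr}(\hat\rho O)$, then*

$$\mathbb E\hat\rho=\rho,\qquad |g|\le3^KB,\qquad \mathbb Eg^2\le4^KB^2.$$

*Proof.* By linearity and the triangle inequalities in $L^\infty$ and $L^2$, it suffices to treat one snapshot and one term $O=\sum_Pa_PP$ on $k\le K$ qubits. Each factor of $\hat\rho$ has trace $1$ and trace norm $3$, so $|g|\le3^k\|O\|_\infty$.

For a Pauli string $P$ of weight $w$, put $y_P=\operatorname{Tr}(\hat\rho P)$. With probability $3^{-w}$ the bases match $P$ on its support, and then $y_P$ is $3^w$ times the measured value of $P$. Otherwise $y_P=0$. Hence $\mathbb Ey_P=\operatorname{Tr}(\rho P)$ and $\mathbb E|y_P|=1$. Over the strings on the $k$ qubits we always have $\sum_P|y_P|=(1+3)^k$. Cauchy–Schwarz gives $g^2\le4^k\sum_Pa_P^2|y_P|$, so

$$\mathbb Eg^2\le4^k\sum_Pa_P^2\le4^k\|O\|_\infty^2.\qquad\square$$

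**Concentration.** Bernstein's inequality holds for vectors with the same constants as for scalars.

**Fact 2** (Pinelis and Sakhanenko [5]; see also [6]). *Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors in a Euclidean space, with $\|\xi_i\|\le b$ and $\mathbb E\|\xi_i\|^2\le\nu$, where $b,\nu>0$. For $t>0$,*

$$\Pr\Big[\Big\|\frac1n\sum_i\xi_i\Big\|\ge t\Big]\le2\exp\Big(-\frac{nt^2}{2(\nu+bt/3)}\Big).$$

*Proof.* The smooth function $\psi(v)=\cosh\|v\|$ has Hessian eigenvalues $\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, both at most $\psi(v)$. Also $\psi(v+su)\le e^{s\|u\|}\psi(v)$ for $s\ge0$. Taylor's formula with integral remainder therefore gives

$$\psi(v+u)\le\psi(v)+\langle\nabla\psi(v),u\rangle+\psi(v)\big(e^{\|u\|}-1-\|u\|\big).$$

Apply this successively to $u=\theta\xi_i$ with $\theta=t/(\nu+bt/3)$. The linear terms have mean zero, and $e^z-1-z\le z^2/(2-2z/3)$ for $0\le z<3$. Thus

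$$\mathbb E\,\psi\Big(\theta\sum_i\xi_i\Big)\le\exp\Big(\frac{n\theta^2\nu}{2-2\theta b/3}\Big)=e^{n\theta t/2}.$$

Markov's inequality and $\cosh(n\theta t)\ge e^{n\theta t}/2$ finish the proof. $\square$

### 2. Literature review

**Learning by truncated expansions.** The model (2) is a form of the low-degree algorithm of Linial, Mansour and Nisan [7]. Huang et al. [8] combined a truncated Fourier kernel with classical shadows and a gradient assumption, and Ref. [2] adapted this to circuits. Our short gradient estimate is the standard one from those works. Concentration in Hilbert space is a familiar tool in kernel regression [9]. Here, together with Eq. (A2), it replaces the coefficientwise estimates and the union bound. Wang, Du and Tao [10] recently analysed a related surrogate with sampled frequencies. Their sample size is linear in $1/\delta$, whereas the present theorem requires $\log(1/\delta)$.

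**Damping of frequencies by noise.** The exponential tail bound for a Pauli string is due to Fontana et al. [3]. The rule by which a rotation splits a Pauli string into a cosine term and a sine term is standard [3, 11]. Lu et al. [12] treat noise aligned with the rotation axis, also by summing over paths. We apply the splitting rule once, to the norm of the tail, and never form the sum over paths.

## SM B. Learnability of the predictive surrogate $h_{\mathsf{cs}}$ (Proof of Theorem 1)

Put $B'=B$ if every $O_j$ is a multiple of a Pauli string, and $B'=2^KB$ otherwise. In both cases, the Pauli expansion $O=\sum_Pa_PP$ satisfies $\sum_P|a_P|\le B'$. In the second case this is Cauchy–Schwarz, since $O_j$ has at most $4^K$ Pauli coefficients and their squares sum to at most $\|O_j\|_\infty^2$.

**Theorem (Formal statement of Theorem 1).** *In the setting of Sec. II, suppose that $\mathbb E_x\|\nabla f(x)\|_2^2\le C$. Let $0<\epsilon\le4B^2$, $0<\delta<1$ and $T\ge1$. Suppose that*

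$$
\Lambda\ge\min\Big\{\frac{4C}{\epsilon},\ \frac1\gamma\log\frac{2B'}{\sqrt\epsilon}\Big\},\qquad
n\ge|\mathfrak C(\Lambda)|\,\frac{9\cdot4^KB^2}{2\epsilon}\log\frac2\delta,
$$

*where the second entry of the minimum is $+\infty$ if $\gamma=0$. Then $\mathbb E\,\hat\sigma_n(x)=\tilde\rho_{\le\Lambda}(x)$, the trigonometric expansion of the state truncated at weight $\Lambda$. Moreover, $\mathsf R(h_{\mathsf{cs}})\le\epsilon$ with probability at least $1-\delta$.*

The restriction on $\epsilon$ loses nothing. For $\epsilon>4B^2$, the threshold in Eq. (3) is negative, the surrogate is zero, and its error is $\|f\|^2\le B^2<\epsilon$.

Since $h_{\mathsf{cs}}\in\mathcal H_\Lambda$, the prediction error splits exactly:

$$\mathsf R(h_{\mathsf{cs}})=\|f_{>\Lambda}\|^2+\|h_{\mathsf{cs}}-f_{\le\Lambda}\|^2. \tag{B1}$$

The next two lemmas bound these terms. They are proved in SM B 1 and SM B 2.

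**Lemma 1 (Truncation error).** *For $\Lambda\ge0$,*

$$\|f_{>\Lambda}\|^2\le\min\Big\{\frac{C}{\lfloor\Lambda\rfloor+1},\ B'^2e^{-2\gamma\Lambda}\Big\}.$$

**Lemma 2 (Estimation error).** *For $\Lambda\ge0$, we have $\mathbb E\,\hat\sigma_n=\tilde\rho_{\le\Lambda}$. For $0<t\le2B$,*

$$\Pr\big[\|h_{\mathsf{cs}}-f_{\le\Lambda}\|\ge t\big]\le2\exp\Big(-\frac{3nt^2}{10\cdot4^KB^2D}\Big).$$

*Proof of Theorem 1.* By Lemma 1 and the choice of $\Lambda$, the first term of Eq. (B1) is at most $\epsilon/4$. Apply Lemma 2 with $t^2=3\epsilon/4\le3B^2$. The choice of $n$ gives

$$\frac{3nt^2}{10\cdot4^KB^2D}\ge\frac{81}{80}\log\frac2\delta .$$

So the second term is at most $3\epsilon/4$ with probability at least $1-\delta$. $\square$

### 1. Truncation error (Proof of Lemma 1)

Let $\mathcal F_l$ be the set of functions $a\operatorname{Tr}(\tilde\rho_lP)$, where $P$ is a Pauli string and $a\in[-1,1]$. They depend only on $x_1,\dots,x_l$. We claim that every $u\in\mathcal F_l$ with $l\ge1$ satisfies

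$$
u\in\mathcal F_{l-1}\qquad\text{or}\qquad u=(1-\gamma)(v\cos x_l+w\sin x_l)\ \text{ with }v,w\in\mathcal F_{l-1}. \tag{B2}
$$

To see this, move $P$ backwards through layer $l$ of Eq. (1).

- If $P$ is $I$ or $Z$ on the rotated qubit, then $\mathcal N$ scales it by a number in $[-1,1]$, and the rotation fixes it.
- If $P$ is $X$ or $Y$ there, then $\mathcal N$ scales it by $p_I-p_Z\pm(p_X-p_Y)$. This has modulus at most $p_I-p_Z+|p_X-p_Y|=1-\gamma$. The rotation then sends $P$ to $P\cos x_l\pm P'\sin x_l$ for another Pauli string $P'$.

Finally, the adjoint of $\mathcal M_l\circ\mathcal V_l$ sends each Pauli string to a Pauli string times a number in $[-1,1]$. This proves Eq. (B2).

*The noise bound.* We show by induction on $l$ that every $u\in\mathcal F_l$ is a linear combination of the $\phi_\omega$, and that $\|u_{>\Lambda}\|\le e^{-\gamma\Lambda}$ for all real $\Lambda$.

For $l=0$, $u$ is a constant in $[-1,1]$. Its tail vanishes if $\Lambda\ge0$ and has norm at most $1$ if $\Lambda<0$. In the inductive step, the first case of Eq. (B2) is immediate. In the second case, $v$ and $w$ do not involve $x_l$, so multiplying them by $\cos x_l$ or $\sin x_l$ raises every weight by one. Therefore

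$$
\|u_{>\Lambda}\|^2=(1-\gamma)^2\,\frac{\|v_{>\Lambda-1}\|^2+\|w_{>\Lambda-1}\|^2}{2}\le e^{-2\gamma}e^{-2\gamma(\Lambda-1)}=e^{-2\gamma\Lambda}.
$$

Summing over the Pauli expansion of $O$ gives $\|f_{>\Lambda}\|\le B'e^{-\gamma\Lambda}$.

*The gradient bound.* By the induction, $f=\sum_\omega c_\omega\phi_\omega$. The derivative $\partial_l$ kills the $\phi_\omega$ with $\omega_l=0$ and permutes the others up to sign. Hence

$$C\ge\sum_l\|\partial_lf\|^2=\sum_\omega|\omega|\,c_\omega^2\ge(\lfloor\Lambda\rfloor+1)\,\|f_{>\Lambda}\|^2.\qquad\square$$

### 2. Estimation error (Proof of Lemma 2)

Given $x^{(i)}$, the shadow $\hat\rho^{(i)}$ has mean $\tilde\rho(x^{(i)})$. By Eq. (A1), each summand $\kappa_\Lambda(\cdot,x^{(i)})\hat\rho^{(i)}$ of Eq. (2) then has mean $\tilde\rho_{\le\Lambda}$. This proves the first claim. It also shows that $h_{\mathsf{cs}}-f_{\le\Lambda}$ is the average of the independent mean-zero vectors

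$$\xi_i=g_i\,\kappa_\Lambda(\cdot,x^{(i)})-f_{\le\Lambda}\in\mathcal H_\Lambda,\qquad g_i=\operatorname{Tr}(\hat\rho^{(i)}O).$$

Put $\nu=4^KB^2D$. From Eq. (A2), Fact 1 and $\|f_{\le\Lambda}\|\le\|f\|\le B$, we get

$$\mathbb E\|\xi_i\|^2\le D\,\mathbb Eg_i^2\le\nu,\qquad \|\xi_i\|\le3^KB\sqrt D+B\le\nu/B.$$

Apply Fact 2 with $b=\nu/B$. For $t\le2B$ we have $\nu+bt/3\le5\nu/3$, which gives the stated bound. $\square$

This completes the proof of Theorem 1.

## SM C. Necessity of the three conventions

The following examples justify the Remark in Sec. II and play no part in the proof. In all of them $T=1$ and the Clifford gates are noiseless.

**1. The kernel and the sample size must use the same threshold.** Start from $|+\rangle|0\rangle$. Apply the first rotation to qubit 1 and the other $d-1$ rotations to qubit 2. Take $p_X=p_Y=0$, $p_Z=1/4$, $O=X_1$ and $\epsilon=1/100$, and fix $\delta$. Then $f=\frac12\cos x_1$ and $C=1/8$. The two entries of the minimum in Eq. (3) are $50$ and $2\log20<6$.

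Suppose the kernel is truncated at $50$, while $n$ is computed from the minimum as in Ref. [1]. Then $D=\Theta(d^{50})$ and $n=\Theta(d^5\log d)$. By Eq. (A2),

$$\|h_{\mathsf{cs}}\|^2=\frac D{n^2}\sum_ig_i^2+\frac1{n^2}\sum_{i\ne j}g_ig_j\,\kappa_\Lambda(x^{(i)},x^{(j)}).$$

Each $g_i$ is $\pm3$ with probability $1/3$ and is zero otherwise. So the first term is at least $9D/n^2$ with probability $1-(2/3)^n$. By Eq. (A2), the second term has mean absolute value at most $9\sqrt D=o(D/n^2)$. Markov's inequality shows that $\mathsf R(h_{\mathsf{cs}})\to\infty$ in probability as $d\to\infty$.

**2. The condition $p_Z\le p_I$ cannot be dropped.** Take one qubit in the state $|+\rangle$, with $d=1$, $p_Z=1$, $O=X$ and $\epsilon=1/4$. Then $f=-\cos x_1$ and $\gamma=2$. Eq. (3) gives $\Lambda\le\log2<1$, so the surrogate is constant. Its error is at least $1/2$ for every training set.

**3. The noise threshold fails if $B$ only bounds the operator norm.** Take $p_X=p_Y=1/4$ and $p_Z=0$, so that $\gamma=1/2$. Use $r$ disjoint blocks, each with one data qubit in $|+\rangle$ and ten flag qubits in $|0\rangle$. Apply ten noisy rotations to each data qubit. Place each rotation between two CNOT gates from the data qubit to a fresh flag. That flag ends in $|1\rangle$ exactly when the rotation suffered an error. One last rotation on an idle qubit puts the circuit in the form (1).

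Let $F_j$ project onto all flags of block $j$ being $0$. Let $X_j$ act on its data qubit, and let $\theta_j$ be the sum of its ten angles. With $a=2^{-10}$, we have $\langle F_j\rangle=a$ and $\langle X_jF_j\rangle=a\cos\theta_j$. Consider the observable that reads the first error-free block:

$$O=\sum_{j=1}^rX_jF_j\prod_{k<j}(I-F_k).$$

The summands act on mutually orthogonal flag subspaces, so $\|O\|_\infty=1$. We may thus regard $O$ as a single term with $K=N$ and $B=1$. The blocks are independent, so

$$f=\sum_{j=1}^ra(1-a)^{j-1}\cos\theta_j,\qquad \lim_{r\to\infty}\|f\|^2=\frac{a}{2(2-a)}>\frac a4.$$

Take $\epsilon=a/4=2^{-12}$, and choose $r$ so that $\|f\|^2>\epsilon$. Eq. (3) with $B=1$ gives $\Lambda\le14\log2<10$. Every frequency of $f$ has weight exactly $10$, so $f$ is orthogonal to $\mathcal H_\Lambda$. Hence $\mathsf R(h_{\mathsf{cs}})\ge\|f\|^2>\epsilon$ for every training set of any size.
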